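# An inertial extragradient algorithm for bilevel pseudomonotone variational inequalities with a rotund upper level, and a converse in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial extragradient method of Noinakorn, Wairojjana, Pakkaranang and Pholasa converges strongly to the minimum-norm solution of a pseudomonotone variational inequality in a Hilbert space. We study how far the minimum-norm rule can be replaced by a second variational inequality with operator $G$. Both operators are Lipschitz and pseudomonotone, and both satisfy a closedness condition that holds for monotone and for sequentially weakly continuous operators. We call $G$ *rotund* if, away from its own solutions on the feasible set, it is strictly pseudomonotone and has Browder's property $(S)_+$.

We add one short extragradient step and a restart rule to the method. For rotund $G$, the iterates then converge strongly to the minimum-norm solution of the bilevel problem whenever that problem is solvable. No strong monotonicity, coercivity or error bound is assumed. Conversely, suppose that the feasible set has dimension at least three and $G$ is not rotund. Then every deterministic method based on evaluations of the lower-level operator fails to converge strongly to a solution of some solvable problem. On bounded sets of dimension at least three, and for monotone or sequentially weakly continuous $G$, we also obtain the corresponding criterion for weak convergence.

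## 1 Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $X$. For $F:X\to X$ and $C\subset D$, write
$$\operatorname{Sol}(F,C)=\{u\in C:\ \langle Fu,y-u\rangle\ge0\ \text{ for all }y\in C\}.$$
The variational inequality for an operator $S$ asks for a point of $\Pi=\operatorname{Sol}(S,D)$. When $S$ is $L$-Lipschitz, the standard method is Korpelevich's extragradient iteration [11],
$$y_n=P_D(u_n-\tau Su_n),\qquad u_{n+1}=P_D(u_n-\tau Sy_n),\qquad 0<\tau<1/L .$$
In general it converges only weakly. Noinakorn et al. [15, Theorem 3.2] added inertia and a vanishing pull towards the origin. They proved strong convergence to $P_\Pi(0)$ when $\Pi\neq\emptyset$ and $S$ is pseudomonotone, Lipschitz and sequentially weakly continuous. Recent work on related methods treats rates under anchoring [7] and weaker hypotheses on $S$ [16, 21].

Our subject is the limit that such a method selects. Given a second operator $G$, consider the bilevel problem
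$$\text{find }u^*\in\Omega:=\operatorname{Sol}(G,\Pi).\tag{BVIP}$$
Strong convergence is known for strongly monotone $G$. This goes back to Yamada [24] and Maingé [13], and pseudomonotone $S$ is treated in [19, 20]. These are the closest earlier results. Implicit regularization by duality mappings goes back to Browder [4].

For merely monotone $G$, the results known to us are of two kinds. Some show that the iterates or their averages approach $\Omega$, in distance or in terms of gap functions [5, 12, 17, 18, 25]. Others obtain convergence by tying the parameters to a growth condition or an error bound for the lower level [1, 23]. Lower bounds for a fixed number of steps appear in [27], but they do not exclude convergence in the limit. This leaves the following question.

*For which operators $G$ is there a method that converges strongly to a solution of (BVIP), whatever the operator $S$?*

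We answer it for deterministic methods, for $\dim D\ge3$, and for operators satisfying conditions (P1)–(P3) below. The answer is the class of rotund operators of Definition 2.1.

- For rotund $G$ and $\Omega\ne\emptyset$, a single-loop extension of the method of [15] converges strongly to $P_\Omega(0)$, in every dimension (Theorem 3.2). The case $G=0$ is the theorem of [15].
- For every other $G$ in the class, if $\dim D\ge3$, no deterministic method that sees $S$ only through its values converges strongly to a solution for all $S$ with $\Omega\neq\emptyset$ (Theorem 3.5). The method may use exact arithmetic, unlimited memory and complete knowledge of $D$ and $G$.

Several ideas are borrowed. The vanishing upper-level step comes from [13, 24], and the restart rule is the expanding truncation of stochastic approximation [6]. The convergence proof adapts LaSalle's invariance principle to weak limits. The converse combines a resisting oracle [14], smoothing by infimal convolution as in [10], and Gold's device of changing the instance each time the method appears to have settled [9].

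Section 2 collects the tools, Section 3 contains the algorithm and the theorems, and Section 4 gives examples.

## 2 Background

The metric projection $P_C$ onto a nonempty closed convex set is nonexpansive and satisfies $\langle x-P_Cx,q-P_Cx\rangle\le0$ for $q\in C$. By $\dim D$ we mean the dimension of the affine hull of $D$, which may be infinite. We consider three conditions on $F:X\to X$.

**(P1)** $F$ is pseudomonotone on $D$: if $x,y\in D$ and $\langle Fx,y-x\rangle\ge0$, then $\langle Fy,y-x\rangle\ge0$.

**(P2)** $F$ is Lipschitz on $X$.

**(P3)** If $x_n\in D$, $x_n\rightharpoonup x$ and $\liminf\langle Fx_n,y-x_n\rangle\ge0$ for every $y\in D$, then $x\in\operatorname{Sol}(F,D)$.

**Definition 2.1** An operator $G$ is *rotund* if the following hold at every $p\in D\setminus\operatorname{Sol}(G,D)$.

**(R1)** If $x\in D$, $x\ne p$ and $\langle Gp,x-p\rangle\ge0$, then $\langle Gx,x-p\rangle>0$.

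**(R2)** If $x_n\in D$, $x_n\rightharpoonup p$ and $\limsup\langle Gx_n,x_n-p\rangle\le0$, then $x_n\to p$.

These are pointwise forms of strict pseudomonotonicity and of Browder's condition $(S)_+$.

**Lemma 2.2** [8, 26] *Let $F$ satisfy (P1) and (P2), and let $C\subset D$ be nonempty, closed and convex. Then*
$$\operatorname{Sol}(F,C)=\{u\in C:\langle Fy,y-u\rangle\ge0\text{ for all }y\in C\}.$$
*This set is closed and convex, and it is nonempty if $C$ is bounded.*

**Lemma 2.3** [22] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\psi_n)a_n+\psi_nr_n$ for large $n$, where $\psi_n\in(0,1)$, $\sum\psi_n=\infty$ and $\limsup r_n\le0$. Then $a_n\to0$.*

The next lemma is the usual extragradient estimate.

**Lemma 2.4** *Let $F$ be $\Lambda$-Lipschitz, $\gamma>0$ and $t\in X$. Put $y=P_D(t-\gamma Ft)$ and $z=P_D(t-\gamma Fy)$. Then $\|z-y\|\le\gamma\Lambda\|t-y\|$, and for all $q\in D$,*
$$\|z-q\|^2\le\|t-q\|^2-(1-\gamma^2\Lambda^2)\|t-y\|^2-2\gamma\langle Fy,y-q\rangle,\tag{1}$$
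$$\langle Fy,q-y\rangle\ge-(\gamma^{-1}+\Lambda)\|t-y\|\,\|q-y\|.\tag{2}$$

*Proof* The first bound follows from nonexpansiveness, and (2) from the projection inequality for $y$. The projection inequality for $z$ gives
$$\begin{aligned}\|z-q\|^2&\le\|t-q\|^2-\|t-z\|^2+2\gamma\langle Fy,q-z\rangle\\
&=\|t-q\|^2-\|t-y\|^2-\|z-y\|^2+2\langle t-\gamma Fy-y,z-y\rangle-2\gamma\langle Fy,y-q\rangle .\end{aligned}$$
The fourth term is at most $2\gamma\langle Ft-Fy,z-y\rangle\le\gamma^2\Lambda^2\|t-y\|^2+\|z-y\|^2$. ∎

**Lemma 2.5** *Let $F$ satisfy (P1) and (P2).*

(i) *If $x_n\in D$ and $x_n\rightharpoonup x$, then $\liminf\langle Fx_n,x_n-x\rangle\ge0$.*

(ii) *$F$ satisfies (P3) if it is monotone on $D$, or sequentially weakly continuous, or rotund.*

*Proof* (i) Otherwise, along a subsequence, $\langle Fx_n,x-x_n\rangle\ge2c>0$ and $Fx_n\rightharpoonup g$. Fix $n$ with $|\langle g,x_n-x\rangle|<c$. For large $m$, both $\langle Fx_n,x_m-x_n\rangle$ and
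$$\langle Fx_m,x_n-x_m\rangle=\langle Fx_m,x_n-x\rangle+\langle Fx_m,x-x_m\rangle$$
are positive. This contradicts (P1).

(ii) Let $x_n$ be as in (P3) and let $y\in D$. If $F$ is monotone, then $\langle Fy,y-x\rangle\ge\liminf\langle Fx_n,y-x_n\rangle\ge0$, and Lemma 2.2 applies. If $F$ is sequentially weakly continuous, then (i) gives
$$\langle Fx,y-x\rangle=\lim\big(\langle Fx_n,y-x_n\rangle+\langle Fx_n,x_n-x\rangle\big)\ge0 .$$
If $F$ is rotund and $x\notin\operatorname{Sol}(F,D)$, then the choice $y=x$ and (R2) give $x_n\to x$. Continuity now yields $x\in\operatorname{Sol}(F,D)$, a contradiction. ∎

## 3 Main results

Throughout this section, $S$ satisfies (P1)–(P3) with Lipschitz constant $L$, and $G$ satisfies (P1) and (P2) with Lipschitz constant $L_G$. We write
$$\Pi=\operatorname{Sol}(S,D),\qquad\Gamma=\operatorname{Sol}(G,D),\qquad\Omega=\operatorname{Sol}(G,\Pi).$$

---

**Algorithm 1** (Inertial extragradient method with selection)

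**Step 0.** Take $u_0,u_1\in D$, $0<\tau<1/L$ and $R\in(0,\infty]$. Take positive sequences $\psi_n<1$, $\lambda_n$ and $\epsilon_n$ with
$$\lambda_n\to0,\qquad\psi_n/\lambda_n^2\to0,\qquad\epsilon_n/\psi_n\to0,\qquad\textstyle\sum\psi_n=\infty .$$
Set $n=1$.

**Step 1.** Choose $\alpha_n\ge0$ with $\alpha_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put
$$t_n=(1-\psi_n)\big(u_n+\alpha_n(u_n-u_{n-1})\big).$$

**Step 2.** Put $y_n=P_D(t_n-\tau St_n)$ and $z_n=P_D(t_n-\tau Sy_n)$.

**Step 3.** Put $v_n=P_D(z_n-\lambda_nGz_n)$ and $w_n=P_D(z_n-\lambda_nGv_n)$.

**Step 4.** If $\|w_n\|\le R$, put $u_{n+1}=w_n$. Otherwise *restart*: put $u_{n+1}=u_1$ and double $R$. In both cases increase $n$ by one and return to Step 1.

---

The parameter conditions imply $\psi_n=o(\lambda_n)$ and $\sum\lambda_n=\infty$. Put $\rho_n=\|t_n-y_n\|$ and $\kappa=1-\tau^2L^2>0$.

**Lemma 3.1** *Let $J$ be an infinite set of indices on which $u_n$ is bounded. Then $t_n,y_n,z_n,v_n,w_n$ are bounded on $J$, and only finitely many restarts occur at indices in $J$. Moreover:*

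(i) *For each $q\in\Pi$, as $n\to\infty$ in $J$,*
$$\|u_{n+1}-q\|^2\le\|u_n-q\|^2-\kappa\rho_n^2-2\lambda_n\langle Gv_n,v_n-q\rangle+o(\lambda_n).\tag{3}$$

(ii) *If $\rho_n\to0$ along a sequence of indices in $J$ tending to infinity, then along that sequence $\|v_n-u_n\|\to0$ and all weak cluster points of $u_n$ lie in $\Pi$.*

*Proof* On $J$ we have $\|t_n-u_n\|=O(\psi_n)$, and boundedness follows from (P2). Each restart doubles $R$, and none occurs in $J$ once $R\ge\sup_J\|w_n\|$.

By (1) and Lemma 2.2,
$$\|z_n-q\|^2\le\|t_n-q\|^2-\kappa\rho_n^2=\|u_n-q\|^2-\kappa\rho_n^2+O(\psi_n).$$
Applying (1) to Step 3, for $n$ so large that $\lambda_nL_G\le1$, gives (3).

For (ii), note that $\|z_n-y_n\|\le\rho_n$ and $\|v_n-z_n\|\le\lambda_n\|Gz_n\|$. So the mutual distances of $u_n,t_n,y_n,z_n,v_n$ tend to zero. Now apply (2) and (P3) to $y_n$. ∎

**Theorem 3.2** *Let $S$ satisfy (P1)–(P3). Let $G$ satisfy (P1) and (P2) and be rotund, and let $\Omega\ne\emptyset$. If Algorithm 1 starts with $R<\infty$, then it restarts only finitely often and $u_n\to P_\Omega(0)$ strongly. The same holds with $R=\infty$ if $D$ is bounded or $\Pi\cap\Gamma\ne\emptyset$.*

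*Proof* Put $u^*=P_\Omega(0)$ and $a_n=\|u_n-u^*\|^2$.

**Case 1: $\Pi\cap\Gamma\neq\emptyset$.** Clearly $\Pi\cap\Gamma\subset\Omega$. Suppose that $p\in\Omega\setminus\Gamma$ and $q\in\Pi\cap\Gamma$. Then (R1) gives $\langle Gq,q-p\rangle>0$, contrary to $q\in\Gamma$. Hence $\Omega=\Pi\cap\Gamma$.

We can write $t_n-u^*=(1-\psi_n)(u_n-u^*)+\psi_nh_n$ with $h_n\to-u^*$. For large $n$, two applications of (1) and Lemma 2.2 give
$$\|w_n-u^*\|^2\le\|t_n-u^*\|^2-\kappa\rho_n^2-\tfrac12\|z_n-v_n\|^2 .$$
In particular $\|w_n-u^*\|\le\max\{\|u_n-u^*\|,\|h_n\|\}$. Since $u_{n+1}\in\{w_n,u_1\}$, the sequence $u_n$ is bounded, and by Lemma 3.1 the restarts cease.

Next, $\|t_n-u^*\|^2\le(1-\psi_n)a_n+2\psi_n\langle h_n,t_n-u^*\rangle$. Thus $a_{n+1}\le(1-\psi_n)a_n+\psi_nr_n$ for large $n$, where
$$r_n=2\langle h_n,t_n-u^*\rangle-\psi_n^{-1}\big(\kappa\rho_n^2+\tfrac12\|z_n-v_n\|^2\big).$$

Suppose that $r_n\ge c>0$ along a subsequence, on which we may assume $u_n\rightharpoonup x$. Along it, $\rho_n\to0$ and $\|z_n-v_n\|^2=O(\psi_n)=o(\lambda_n^2)$. Lemma 3.1 gives $x\in\Pi$ and $v_n\rightharpoonup x$. By Lemma 2.5, $G$ satisfies (P3), so (2) gives $x\in\Gamma$. Hence $x\in\Omega$ and $c\le-2\langle u^*,x-u^*\rangle\le0$, which is impossible. So $\limsup r_n\le0$, and Lemma 2.3 yields $a_n\to0$.

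**Case 2: $\Pi\cap\Gamma=\emptyset$.** Now (R1) and (R2) hold at every point of $\Pi$. By (R1) at $u^*$,
$$\langle Gx,x-u^*\rangle>0\qquad\text{for all }x\in\Pi\setminus\{u^*\}.\tag{4}$$
In particular $\Omega=\{u^*\}$. Also $\liminf a_n<\infty$, because either $u_n$ is bounded or $u_n=u_1$ infinitely often. Put $T(i,j)=\sum_{i\le n<j}\lambda_n$.

*Claim 1. If $u_n$ is bounded on an infinite set $J$, then $\max\{a_{n+1}-a_n,0\}=o(\lambda_n)$ on $J$.*

Otherwise $a_{n+1}-a_n\ge2c\lambda_n$ along a subsequence, with $c>0$. Along it, (3) gives $\rho_n\to0$ and
$$\limsup\langle Gv_n,v_n-u^*\rangle\le-c .$$
By Lemma 3.1 we may assume $v_n\rightharpoonup x\in\Pi$. Lemma 2.5(i) rules out $x=u^*$.

Let $m=u^*+s(x-u^*)$ with $0<s<1$. By (4), $\langle Gm,x-m\rangle>0$. So for large $n$ we have $\langle Gm,v_n-m\rangle>0$, and hence $\langle Gv_n,v_n-m\rangle\ge0$. Since $Gv_n$ is bounded, letting $s\to0$ gives $\liminf\langle Gv_n,v_n-u^*\rangle\ge0$. This contradiction proves the claim.

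*Claim 2. There are no $\ell>0$ and indices $i_k<j_k$ such that*
$$i_k\to\infty,\qquad T(i_k,j_k)\to\infty,\qquad\max_{i_k\le n\le j_k}|a_n-\ell|\to0 .\tag{5}$$

Suppose that they exist. Lemma 3.1 applies to the union $J$ of the windows $[i_k,j_k]$, and (3) with $q=u^*$ gives $\max_{i_k\le n<j_k}\rho_n\to0$. The points $u_n,v_n$ with $n\in J$ lie in a closed ball of a separable closed subspace. On this ball the weak topology is compact and metrizable.

Call a sequence of indices $(n_l)$ *deep* if $n_l\in[i_{k_l},j_{k_l})$, where $k_l\to\infty$ and $T(i_{k_l},n_l)\to\infty$. Let $W$ be the set of weak limits of $u_n$ along deep sequences. It is nonempty, it is weakly compact by a diagonal argument, and $W\subset\Pi$ by Lemma 3.1(ii).

Put $\Delta(x)=\ell-\|x-u^*\|^2$. If $u_n\rightharpoonup x$ along a deep sequence, then along it
$$\|u_n-q\|^2\to\Delta(x)+\|x-q\|^2\qquad\text{for every }q\in X.\tag{6}$$
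So $\Delta\ge0$ on $W$, and $\Delta(x)=0$ means that the convergence is strong. The weakly upper semicontinuous function $\Delta$ attains its maximum over $W$ at some $p$. We first show that $\Delta(p)=0$.

Fix a deep sequence with $u_{n_l}\rightharpoonup p$. Let $M$ bound both $\|Gv_n\|$ and $\|Gv_n\|\|v_n-x\|$ for $n\in J$ and $x\in W$. Given $s>0$, let $m_l$ be the largest index with $T(m_l,n_l)\ge s$, which exists for large $l$. Then $T(m_l,n_l)\to s$, and every sequence $\nu_l\in[m_l,n_l]$ is deep.

Suppose that $u_{\nu_l}\rightharpoonup x$ along a subsequence of the indices $l$. Then $x\in W\subset\Pi$, so we may sum (3) with $q=x$ over $[\nu_l,n_l)$. By (6) and the maximality of $\Delta(p)$,
$$\|p-x\|^2\le\Delta(p)-\Delta(x)+\|p-x\|^2\le-2\limsup_l\sum_{\nu_l\le n<n_l}\lambda_n\langle Gv_n,v_n-x\rangle\le2Ms.\tag{7}$$

First take $\nu_l=m_l$, and pass to a subsequence with weak limit $x_s$. By (7), the sums have nonpositive upper limit, while their total weights tend to $s>0$. Choosing an index where the inner product is smallest, we find $\nu_l\in[m_l,n_l)$ with
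$$\limsup_l\langle Gv_{\nu_l},v_{\nu_l}-x_s\rangle\le0 .$$
Along a further subsequence, $u_{\nu_l}$ and $v_{\nu_l}$ converge weakly to some $x_s'$. By (7), both $x_s$ and $x'_s$ lie within $\sqrt{2Ms}$ of $p$. Thus
$$\limsup_l\langle Gv_{\nu_l},v_{\nu_l}-p\rangle\le M\sqrt{2Ms},\qquad\|v_{\nu_l}-u^*\|^2\to\ell .$$

Let $s\to0$ and make a diagonal choice. We obtain points $\xi_j\in D$ with
$$\xi_j\rightharpoonup p,\qquad\limsup\langle G\xi_j,\xi_j-p\rangle\le0,\qquad\|\xi_j-u^*\|^2\to\ell .$$
By (R2), $\xi_j\to p$. Hence $\Delta(p)=0$, and $\Delta$ vanishes on $W$.

Now take $s=1$ and sum (3) with $q=u^*$ over $[m_l,n_l)$. By (5), there are $\nu_l\in[m_l,n_l)$ with $\limsup\langle Gv_{\nu_l},v_{\nu_l}-u^*\rangle\le0$. Since $\Delta=0$ on $W$, a subsequence of $v_{\nu_l}$ converges strongly to some $x\in\Pi$ with $\|x-u^*\|^2=\ell>0$. Then $\langle Gx,x-u^*\rangle\le0$, contrary to (4). This proves Claim 2.

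*Conclusion.* Suppose that $\liminf a_n<\ell'<\ell<\limsup a_n$. Then there are indices $g_k<j_k$ with $g_k\to\infty$ such that
$$a_{g_k}<\ell',\qquad a_{j_k}\ge\ell,\qquad a_n<\ell\quad(g_k\le n<j_k).$$
By Claim 1, there are positive $\eta_k\to0$ with $a_{n+1}-a_n\le\eta_k\lambda_n$ for $g_k\le n<j_k$. Hence $a_{j_k}\to\ell$ and
$$a_n\ge\ell-\eta_kT(n,j_k)\qquad(g_k\le n\le j_k).$$
In particular $T(g_k,j_k)\ge(\ell-\ell')/\eta_k$. For large $k$, let $i_k\ge g_k$ be the largest index with $T(i_k,j_k)\ge\eta_k^{-1/2}$. These indices satisfy (5), contrary to Claim 2.

So $a_n$ has a finite limit. Since $\sum\lambda_n=\infty$, Claim 2 forces this limit to be zero. By Lemma 3.1 the restarts cease. ∎

**Remark.** The operator $G=0$ is rotund, since then $\Gamma=D$. Take $R=\infty$ and $\lambda_n=\psi_n^{1/3}$. Steps 3 and 4 then give $u_{n+1}=z_n$, which is Algorithm 1 of [15] without its stopping test. By Lemma 2.5(ii), Theorem 3.2 contains [15, Theorem 3.2]. The Lipschitz condition is stated there on $D$, but it is used on $X$, as in (P2).

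On bounded sets, (R1) alone gives weak convergence for monotone or weakly continuous $G$, provided that we pass to the customary weighted averages.

**Theorem 3.3** *Let $D$ be bounded, let $R=\infty$, and let $S$ satisfy (P1)–(P3). Let $G$ satisfy (P1) and (P2) and be either monotone on $D$ or sequentially weakly continuous. If (R1) holds at every point of $D\setminus\Gamma$, then*
$$\bar u_N=\frac{\sum_{n=1}^N\lambda_nu_n}{\sum_{n=1}^N\lambda_n}\rightharpoonup P_\Omega(0).$$

*Proof* By Lemma 2.2, $\Omega\ne\emptyset$. Case 1 above used only (R1) and (P3) for $G$, so it still gives strong convergence. Assume therefore that $\Pi\cap\Gamma=\emptyset$. Then (4) holds and $\Omega=\{u^*\}$.

Let $A_N$ denote the average with weights $\lambda_1,\dots,\lambda_N$. Summing (3) gives
$$\sum_{n\le N}\rho_n^2=O\Big(\sum_{n\le N}\lambda_n\Big),\qquad\limsup_NA_N\langle Gv_n,v_n-q\rangle\le0\quad(q\in\Pi).\tag{8}$$
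Since $\lambda_n\to0$, the first estimate implies $A_N\rho_n^2\to0$. So for every $\delta>0$, the relative weight of the indices with $\rho_n>\delta$ tends to zero. This has the following consequence.

(∗) If $c_n$ is bounded and $\liminf c_n\ge0$ along every subsequence on which $\rho_n\to0$, then $\liminf A_Nc_n\ge0$.

Let $G$ be monotone, and let $x$ be a weak cluster point of $\bar u_N$. By Lemma 3.1(ii), (∗) applies to $c_n=\langle Sy,y-u_n\rangle$ for each $y\in D$. This gives $x\in\Pi$. It also applies to $c_n=\langle Gv_n,v_n-q\rangle-\langle Gq,u_n-q\rangle$ for each $q\in\Pi$. With (8), this gives $\langle Gq,q-x\rangle\ge0$. Hence $x=u^*$ by Lemma 2.2.

Let $G$ be sequentially weakly continuous. By Lemma 2.5(i), the function $\chi(x)=\langle Gx,x-u^*\rangle$ is weakly sequentially lower semicontinuous on $D$. Fix $h\in X$ and $\varepsilon>0$. By (4) and weak compactness, there is $C>0$ with $\langle h,x-u^*\rangle\le\varepsilon+C\chi(x)$ on $\Pi$. Apply (∗) to $c_n=\varepsilon+C\chi(v_n)-\langle h,u_n-u^*\rangle$ and use (8). We get $\limsup\langle h,\bar u_N-u^*\rangle\le\varepsilon$. Since $h$ and $\varepsilon$ are arbitrary, $\bar u_N\rightharpoonup u^*$. ∎

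We turn to necessity. The next lemma produces nested sets on which the solutions for $G$ do not settle. The extra parameter $\Theta$ will prevent a method from certifying, by an exact evaluation, a point that is to be removed later.

**Lemma 3.4** *Let $\dim D\ge3$, let $G$ satisfy (P1)–(P3), and suppose that (R1) or (R2) fails at some $p\in D\setminus\Gamma$. Then there are points $x_k\in D$, positive numbers $\delta_k\to0$, and nonempty bounded closed convex sets $K(k,\Theta)\subset D$, indexed by $k\ge1$ and by nonempty closed intervals $\Theta\subset[0,1]$. The sets lie in one separable closed subspace, decrease with $k$, increase with $\Theta$, and have the following properties.*

(a) *The sequence $x_k$ does not converge strongly. If (R1) fails at $p$, it alternates between two distinct points.*

(b) *Every point of $\operatorname{Sol}(G,K(k,\Theta))$ is within $\delta_k$ of $x_k$.*

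(c) *If $\Theta_1\supset\Theta_2\supset\cdots$, then $\bigcap_iK(k,\Theta_i)=K(k,\bigcap_i\Theta_i)$.*

(d) *The set $K_\infty=\bigcap_kK(k,[0,1])$ is nonempty and lies in every $K(k,\Theta)$. If $\Theta\cap\Theta'=\emptyset$, then $K(k,\Theta)\cap K(k,\Theta')=K_\infty$.*

*Proof* The set $U=\{b\in D:\langle Gp,b-p\rangle<0\}$ is nonempty and relatively open in the convex set $D$. Hence $U-p$ and $D-p$ have the same linear span.

**Step 1.** We find a bounded sequence $e_k\in D-p$ and points $b_0,b_1\in U$ with two properties. First, $b_0-p$ and $b_1-p$ are linearly independent modulo $E=\overline{\operatorname{span}}\{e_k\}$. Second, there are arbitrarily small $s>0$ such that, for any prescribed $\sigma_k>0$ and after passing to a subsequence, the points $x_k=p+se_k$ satisfy (a) and
$$\langle Gx_k,x_j-x_k\rangle\ge-\sigma_k\qquad(j>k).\tag{9}$$

*Suppose that (R1) fails.* Then $\langle Gp,x-p\rangle\ge0\ge\langle Gx,x-p\rangle$ for some $x\in D$ with $x\ne p$. Applying (P1) from both endpoints, and then continuity, gives $\langle Gm,x-p\rangle=0$ for all $m\in[p,x]$. Let $e_k$ alternate between $0$ and $x-p$. The left side of (9) vanishes for all $s\in(0,1]$. Since $E$ is a line and $\dim D\ge3$, the points $b_0,b_1$ exist.

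*Suppose that (R1) holds and (R2) fails.* Then there are $e_k\in D-p$ with
$$e_k\rightharpoonup0,\qquad\inf\|e_k\|>0,\qquad\limsup\langle G(p+e_k),e_k\rangle\le0 .$$
Choose $b_0,b_1\in U$ such that $b_0-p$ and $b_1-p$ span a plane $V$. A weakly null sequence bounded away from zero has a basic subsequence [3]. The closed spans of its tails have trivial intersection, so one of them meets the finite-dimensional space $V$ only in $0$. We keep that tail.

The functions $\phi_k(s)=\langle G(p+se_k),e_k\rangle$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. We may assume that they converge uniformly to some $\phi$, and then $\phi(1)\le0$.

We claim that $\phi(s)\le0$ for arbitrarily small $s>0$. If not, there is $s\in(0,1]$ with $\phi(s)\le0$ and $\phi>0$ on $(0,s)$. The points $m_k=p+se_k$ converge weakly to $p\notin\Gamma$. By (P3), there are $y\in D$ and $c>0$ with $\langle Gm_k,y-m_k\rangle\le-2c$ along a subsequence. For $0<\vartheta\le\delta<s$, consider the points of $D$
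$$m_k'=m_k-\delta e_k,\qquad m_k''=m_k+\vartheta(y-m_k).$$
Let $M$ bound $\|e_k\|$, $\|y-m_k\|$ and the norm of $G$ on the segments $[p,p+e_k]$. Along the subsequence,
$$\begin{aligned}\liminf\langle Gm_k',m_k''-m_k'\rangle&\ge\delta\,\phi(s-\delta)-\vartheta M^2,\\
\limsup\langle Gm_k'',m_k''-m_k'\rangle&\le\delta\,\phi(s)-2c\vartheta+2L_GM^2\delta\vartheta .\end{aligned}$$
Choose $\delta$ with $2L_GM^2\delta\le c$, and then $\vartheta$ so small that the first bound is positive. The second bound is negative, contrary to (P1). This proves the claim.

If $\phi(s)\le0$, the points $x_k=p+se_k$ converge weakly but not strongly to $p$, and $\liminf\langle Gx_k,p-x_k\rangle\ge0$. Select a subsequence inductively so that $\langle Gx_k,p-x_k\rangle\ge-\sigma_k/2$ and $|\langle Gx_k,x_j-p\rangle|\le\sigma_k/2$ for $j>k$. This gives (a) and (9).

**Step 2.** Put $b_\theta=(1-\theta)b_0+\theta b_1$ for $\theta\in[0,1]$. Choose $c>0$ with $\langle Gp,b_\theta-p\rangle\le-5c$ for all $\theta$. Let $M\ge1$ bound $\|Gx\|$ and $\|b_\theta-x\|$ for $\|x-p\|\le1$. Choose $r\in(0,\frac12]$ such that $2L_GMr\le c$ and
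$$\langle G\zeta,b_\theta-x\rangle\le-4c\qquad\text{whenever }\|\zeta-p\|\le2r,\ \|x-p\|\le2r,\ \theta\in[0,1].$$
Choose $\mu>0$ with $\mu M\le r$ and $\mu M^2\le c$. By Step 1, we can take the points $x_k$ within $r$ of $p$ and satisfying (9) with $\sigma_k=c\mu^k$. Define
$$\zeta_k(\theta)=x_k+\mu^k(b_\theta-x_k),\qquad K(k,\Theta)=\overline{\operatorname{conv}}\{\zeta_j(\theta):j\ge k,\ \theta\in\Theta\},\qquad\delta_k=M\mu^k .$$
For $\zeta=\zeta_k(\theta)$, $j>k$ and any $\theta'\in[0,1]$,
$$\begin{aligned}\langle G\zeta,\zeta_j(\theta')-\zeta\rangle&=\langle G\zeta,x_j-x_k\rangle+\mu^j\langle G\zeta,b_{\theta'}-x_j\rangle-\mu^k\langle G\zeta,b_\theta-x_k\rangle\\
&\ge-(c+2L_GMr)\mu^k-M^2\mu^{k+1}+4c\mu^k\ \ge\ c\mu^k .\end{aligned}\tag{10}$$

**Step 3.** The convex hull of two weakly compact convex sets is closed. So every $w\in K(k,\Theta)$ has the form
$$w=(1-\beta)\zeta_k(\theta)+\beta w',\qquad\theta\in\Theta,\quad\beta\in[0,1],\quad w'\in K(k+1,\Theta).\tag{11}$$
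By (10), $\langle G\zeta_k(\theta),w-\zeta_k(\theta)\rangle\ge\beta c\mu^k$. If $w\in\operatorname{Sol}(G,K(k,\Theta))$, Lemma 2.2 forces $\beta=0$. This proves (b).

The Hausdorff distance $d_H$ satisfies
$$d_H\big(K(k,\Theta),K(k,\Theta')\big)\le\mu^k\|b_1-b_0\|\,d_H(\Theta,\Theta').$$
This gives (c). Since the sets decrease with $k$, it also shows that $K_\infty$ lies in every $K(k,\Theta)$. By weak compactness, $K_\infty\ne\emptyset$.

Finally, by Step 1 there are continuous affine functions $\pi_0,\pi_1$ that vanish on $p+E$ and satisfy $\pi_0(b_\theta)=1$ and $\pi_1(b_\theta)=\theta$. At $\zeta_j(\theta)$ they take the values $\mu^j$ and $\mu^j\theta$. So on $K(k,\Theta)$,
$$\pi_0\ge0,\qquad(\min\Theta)\,\pi_0\le\pi_1\le(\max\Theta)\,\pi_0 .$$
If $\Theta$ and $\Theta'$ are disjoint, a common point $w$ of the two sets must have $\pi_0(w)=0$. Then $\beta=1$ in (11), and by induction $w\in K_\infty$. This proves (d). ∎

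By a *deterministic method* we mean any rule that, for $i=1,2,\dots$, chooses $\xi_i\in X$, receives the exact value $S\xi_i$, and outputs a point $u_i\in X$. Its choices may depend arbitrarily on $D$, $G$ and the values received so far. Outputs may be repeated, so line searches and finite inner loops are covered.

**Theorem 3.5** *Let $\dim D\ge3$, and let $G$ satisfy (P1)–(P3) without being rotund. For every deterministic method there is a convex function whose gradient $S$ is $1$-Lipschitz and sequentially weakly continuous, such that $\Omega\ne\emptyset$ and the outputs do not converge strongly to a point of $\Omega$. If (R1) fails at some point of $D\setminus\Gamma$, then $S$ can be chosen so that they do not even converge weakly to a point of $\Omega$.*

*Proof* Apply Lemma 3.4, at a point where (R1) fails if there is one. In that case put $|x|=|\langle x,x_2-x_1\rangle|/\|x_2-x_1\|$. Otherwise put $|x|=\|x\|$. In both cases $(x_k)$ is not Cauchy for the seminorm $|\cdot|$, and it suffices to prevent convergence to a point of $\Omega$ in this seminorm.

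Let $X_0$ be the separable subspace of Lemma 3.4, and let $(d_i)$ be a sequence in $X_0$ all of whose tails are dense. For a continuous convex function $f:X_0\to[0,\infty)$ and $\xi\in X$, let $\operatorname{prox}_f\xi$ be the minimizer over $X_0$ of $f+\frac12\|\cdot-\xi\|^2$.

**The answers.** We maintain the following data:

- an index $k$ and a nondegenerate closed interval $\Theta$, with $K=K(k,\Theta)$;
- a function $f$ that vanishes on $K$ and is the maximum of $0$ and finitely many continuous affine functions on $X_0$;
- a finite list of recorded points, each of which lies in $K_\infty$ or has $f>0$.

Initially $k=1$, $\Theta=[0,1]$, $f=0$ and the list is empty.

To *cut off* a point $d\in X_0\setminus K$ in round $i$, put
$$l(x)=\frac{\langle d-P_Kd,\ x-P_Kd\rangle}{\|d-P_Kd\|}$$
and replace $f$ by $\max\{f,\varepsilon l\}$. Here $0<\varepsilon<\min\{1/i,\ l(d)/2\}$ is so small that $f$ does not change at any recorded point. This is possible because $l\le0$ on $K\supset K_\infty$. Note that $l$ is $1$-Lipschitz and $l(d)=\operatorname{dist}(d,K)$.

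Round $i$ treats the query $\xi_i$ as follows.

1. If $d_i\notin K$, cut off $d_i$.
2. Let $\omega=\operatorname{prox}_f\xi_i$. If $\omega\notin K_\infty$, replace $\Theta$ by a nondegenerate closed subinterval for which $\omega\notin K(k,\Theta)$, and cut off $\omega$. By (d), one of any two disjoint such subintervals will do.
3. With the current $f$, record $\omega_i=\operatorname{prox}_f\xi_i$ and answer $\xi_i-\omega_i$.
4. If the output satisfies $|u_i-x_k|\le2\delta_k$, increase $k$ by one.

We check that $\omega_i$ may be recorded. If $\omega\in K_\infty$, then $\omega_i=\omega$. Otherwise the cut in item 2 lowers the proximal objective nowhere, and it raises the objective at $\omega$ by at most $\varepsilon l(\omega)$. Strong convexity gives
$$\tfrac12\|\omega_i-\omega\|^2\le\varepsilon l(\omega)<\tfrac12l(\omega)^2 .$$
So $l(\omega_i)>0$, and therefore $f(\omega_i)>0$.

**The operator.** Let $f_i$, $\Theta_i$ and $K_i$ be the data after round $i$. Put $f_\infty=\sup_if_i$ and $Z=\bigcap_iK_i\supset K_\infty$. The function $f_\infty$ is convex, $1$-Lipschitz, nonnegative and zero on $Z$.

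It is positive on $X_0\setminus Z$. Indeed, for $w\in X_0\setminus Z$ there is $\delta>0$ with $\operatorname{dist}(w,K_i)\ge3\delta$ for all large $i$. In some late round $\|d_i-w\|<\delta$, and the cut in item 1 then has $l(w)\ge\delta$.

Define $S=I-\operatorname{prox}_{f_\infty}$. This is the gradient of the Moreau envelope of $f_\infty$, extended by $+\infty$ outside $X_0$. The envelope is convex, its gradient is firmly nonexpansive, and its minimizers are those of $f_\infty$ [2]. These form the nonempty bounded set $Z\subset D$. Hence $\Pi=Z$, and $\Omega\ne\emptyset$ by Lemma 2.2.

We have $f_\infty\ge f_i$, with equality at $\omega_i$. So $\operatorname{prox}_{f_\infty}\xi_i=\omega_i$, and every answer given was the true value $S\xi_i$.

For weak continuity, write $Sx=(x-P_{X_0}x)+S(P_{X_0}x)$. It suffices to treat $S$ on $X_0$, where its values are subgradients of $f_\infty$. These lie in the closed convex hull of $0$ and the slopes of the cuts. That set is compact because the slopes in round $i$ have norm less than $1/i$. If $x'_n\rightharpoonup x$ in $X_0$, it follows that
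$$\|Sx'_n-Sx\|^2\le\langle Sx'_n-Sx,x'_n-x\rangle\to0 .$$

**The outputs.** Suppose that $k$ increases infinitely often. Then $|u_{i_k}-x_k|\le2\delta_k\to0$ along a subsequence, so $(u_i)$ is not Cauchy for $|\cdot|$.

Otherwise $k$ has a final value, and $|u_i-x_k|>2\delta_k$ for all large $i$. By (c), $\Pi=K(k,\bigcap_i\Theta_i)$. By (b), all of $\Omega$ lies within $\delta_k$ of $x_k$. Again the outputs do not converge in $|\cdot|$ to a point of $\Omega$. ∎

The operator $S$ just constructed satisfies (P1)–(P3). Theorems 3.2, 3.3 and 3.5 therefore combine as follows.

**Corollary 3.6** *Let $\dim D\ge3$ and let $G$ satisfy (P1)–(P3). Consider all $1$-Lipschitz operators $S$ that satisfy (P1)–(P3) and have $\Omega\neq\emptyset$. The following are equivalent.*

(i) *$G$ is rotund.*

(ii) *Algorithm 1 with $R<\infty$ converges strongly to $P_\Omega(0)$ for every such $S$.*

(iii) *Some deterministic method converges strongly to a point of $\Omega$ for every such $S$.*

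*Suppose in addition that $D$ is bounded and that $G$ is monotone on $D$ or sequentially weakly continuous. Then some deterministic method converges weakly to a point of $\Omega$ for every such $S$ if and only if (R1) holds on $D\setminus\Gamma$.*

The necessity statements concern methods that must work for all $S$, so they do not conflict with results that assume an error bound. We make no claim of necessity for randomized methods or for $\dim D=2$, and we give no rate of convergence.

## 4 Illustrations

The examples below are analytic and locate some familiar operators in the classification.

**Example 4.1** Let $G$ be Lipschitz and strongly pseudomonotone on $D$. That is, for some $\mu>0$, the inequality $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge\mu\|y-x\|^2$. Then (R1) is clear.

Let $p\in D\setminus\Gamma$ and let $x_n$ be as in (R2). Take $b\in D$ with $\langle Gp,b-p\rangle<0$, and put $p_s=p+s(b-p)$. For small $s>0$ we have $\langle Gp_s,p-p_s\rangle>0$, so $\langle Gp_s,x_n-p_s\rangle>0$ for large $n$. Hence
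$$\mu\limsup\|x_n-p_s\|^2\le\limsup\langle Gx_n,x_n-p_s\rangle\le s\|b-p\|\sup_n\|Gx_n\| .$$
Letting $s\to0$ gives $x_n\to p$. So $G$ is rotund. This class includes the strongly monotone upper-level operators of [13, 19, 20].

**Example 4.2** Let $D=X$, let $e$ be a unit vector, and let $Q$ be the projection onto $e^\perp$. The operator $Gx=e+Qx$ is the gradient of $\langle e,x\rangle+\frac12\|Qx\|^2$, which is unbounded below. It is not strictly monotone, coercive or strongly pseudomonotone.

We have $\langle Gx-Gp,x-p\rangle=\|Q(x-p)\|^2$. This gives (R2), because $I-Q$ has rank one. If $\langle Gp,x-p\rangle\ge0\ge\langle Gx,x-p\rangle$, the same identity gives $Q(x-p)=0$, and then $\langle e,x-p\rangle=0$. So (R1) holds too, and Theorem 3.2 applies whenever $\Omega\ne\emptyset$.

**Example 4.3** Let $X=L^2(0,1)$ and $Gu=g\circ u$, where $g(s)=s^3/(1+|s|^3)$. This operator is Lipschitz and strictly monotone, so (R1) always holds.

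First let $D=\{u:|u|\le1\text{ a.e.}\}$. Small constant functions show that $G$ is not strongly pseudomonotone. For a sequence as in (R2), however, $\int(g(x_n)-g(p))(x_n-p)\to0$. Every subsequence therefore has a further subsequence that converges to $p$ almost everywhere, and hence in norm by dominated convergence. So $G$ is rotund and Algorithm 1 converges strongly.

Now let $D$ be the closed unit ball, so that $\Gamma=\{0\}$. The functions $p=\frac12$ and $x_n=p+\frac12\sqrt n\,\mathbf 1_{(0,1/n)}$ violate (R2). For each $S$ satisfying (P1)–(P3), the bilevel problem has exactly one solution, and the averages of Theorem 3.3 converge weakly to it. No deterministic method converges strongly to it for all such $S$.

**Example 4.4** Let $D=X=\mathbb R^3$ and let $G$ be a nonzero constant. Then $\Gamma=\emptyset$ and (R1) fails everywhere. Consider the problem of minimizing this fixed linear function over the minimizers of a convex function with $1$-Lipschitz gradient. By Theorem 3.5, no deterministic method based on gradient evaluations has iterates that converge to a solution of every solvable instance.
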